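# NONSINGULAR BILINEAR MAPS DETERMINE HOW MANY PERTURBATIONS CERTIFY UNPERTURBED CELLULAR PROGRAMS WITHOUT PAIRED CELLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent models of perturbation screens separate unperturbed background programs from responsive ones. Sequencing destroys a cell, so an experiment can only check that a learned code has the same *distribution* in every condition. We ask which screens make this check conclusive, in the sense that every code passing it depends on the true background alone. Finite screens fail badly: in total latent dimension $d$, some invertible encoder has $d-1$ exactly invariant Gaussian coordinates, whatever the size of the true background. Screens with tunable doses can succeed, and we give a necessary and sufficient rank condition. We then count the perturbations required. Suppose that there are $d_\iota$ background programs, that the responsive programs form $s$ cascades, and that effects on causal weights add. The least number of weight-changing perturbations is then the least $k$ admitting a bilinear map $\mathbb R^{d_\iota}\times\mathbb R^s\to\mathbb R^k$ without zero divisors. With $n$ programs in each block, $n$ such perturbations always suffice for a single cascade. For non-interacting responsive programs, they suffice exactly when $n=1,2,4$ or $8$.

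## 1 INTRODUCTION

A genetic perturbation changes a small part of a cell's state, and most measured variation comes from programs that it leaves alone. The paper *Identifying Unperturbed Cellular Programs Enables Accurate Single-Cell Perturbation Prediction*, cited below as [IUCP], models this with an invariant latent block $\mathbf z_\iota$ and a responsive block $\mathbf z_\nu$. In that model the background is a causal parent of the response, through weights that perturbations can change. We study what these weights reveal about the background.

**Related works.** [IUCP] and Jiang et al. (2026) identify $\mathbf z_\iota$ by aligning control and perturbed cells that share the same value of $\mathbf z_\iota$, as in von Kügelgen et al. (2021). Without pairs, Ahuja et al. (2024) identify an invariant block by distribution matching when the mixing is polynomial. For general mixing, they use varying supports to exclude a prescribed class of encoders. Kong et al. (2022) and Shrestha & Fu (2025) allow general mixing but assume *domain variability*: only events about the invariant block have the same probability in all domains. App. A discusses further work and the origins of our tools.

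**Motivations.** Pairs that share $\mathbf z_\iota$ are not observed, and the algorithm of [IUCP] draws the control partner at random. For independent partners, the squared alignment loss vanishes only on constant codes. The testable property, which [IUCP] inspects through t-SNE plots, is that the law of the code is the same in all conditions. So we ask: *when does this property prove that a code describes unperturbed programs, and how many perturbations does that take?*

**Contributions.** *A Target for Unpaired Data (§ 2).* We define certification, which places no restriction on the form or dimension of the encoder. *An Exact Criterion (§ 3).* We characterize certification by a rank condition, so domain variability is derived from the causal mechanism instead of assumed. *Exact Counts (§§ 3–5).* We express the least number of perturbations through nonsingular bilinear maps and construct screens that attain it. *A Dichotomy for Finite Screens (§ 3).* We show that a finite screen admitting one invariant coordinate admits $d-1$.

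## 2 PROBLEM SETUP: INVARIANCE WITHOUT PAIRED CELLS

### 2.1 THE GENERATIVE MODEL

Let $d_\iota,d_\nu\ge1$ and $d=d_\iota+d_\nu$. Under condition $u$, the model of [IUCP] reads

$$\mathbf z_\iota\sim\mathcal N(0,I),\qquad \mathbf z_\nu=\Lambda(u)\mathbf z_\iota+W(u)\mathbf z_\nu+\mathbf n,\qquad \mathbf x=g(\mathbf z_\iota,\mathbf z_\nu),\tag{1}$$

where

- $\mathbf n\sim\mathcal N(\mu(u),\operatorname{diag}\beta(u))$ has positive variances and is independent of $\mathbf z_\iota$;
- $W(u)$ is supported on a fixed DAG $G$ over the responsive programs, and $\Lambda(u)$ is unrestricted;
- $g:\mathbb R^d\to\mathcal X$ is an unknown diffeomorphism.

We have standardized $\mathbf z_\iota$, absorbing an affine map into $g$, $\Lambda$ and $\mu$. The total effect of the background on the response is

$$B(u)=(I-W(u))^{-1}\Lambda(u).$$

A *screen* is a set of conditions. For each condition we observe only the law of $\mathbf x$.

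### 2.2 THEORETICAL TARGET: CERTIFICATION

**Definition 2.1** (Invariant encoder). An *encoder* is a Markov kernel $\kappa(\cdot\mid\mathbf x)$ from $\mathcal X$ to some $\mathbb R^m$. This covers deterministic maps and variational posteriors. The encoder is *invariant* if the law of its output is the same under all conditions of the screen.

**Definition 2.2** (Certification). A screen *certifies* $\mathbf z_\iota$ if, for every invariant encoder, $\kappa(\cdot\mid g(\mathbf z_\iota,\mathbf z_\nu))$ depends only on $\mathbf z_\iota$, up to null sets.

In statistical language, $\mathbf z_\iota$ is then the greatest ancillary statistic, even among randomized ones.

## 3 THEORY: WHICH SCREENS CERTIFY THE UNPERTURBED PROGRAMS

### 3.1 ASSUMPTIONS ON THE SCREEN

Each result states which of the following it uses.

**Assumption 3.1** (Tunable baselines). *The conditions are pairs $u=(t,\mu)$. The dose vector $t$ ranges over a nonempty open set $T$ in a Euclidean space. For each $t$, the noise mean $\mu$ ranges over a nonempty open subset of $\mathbb R^{d_\nu}$. Weights and variances depend only on $t$, and the weights are smooth.*

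This asks for one adjustable shift per responsive program. All ranges may be arbitrarily small.

**Assumption 3.2** (Additive weights). *The conditions are dose vectors $t$ in a nonempty open subset of $\mathbb R^K$, with*
$$\Lambda(t)=\sum_{c=1}^K t_c\Lambda_c,\qquad W(t)=\sum_{c=1}^Kt_cW_c.$$
*Noise means and variances may depend on $t$ arbitrarily.*

Such a screen is called *additive*. All weights vanish at zero dose, as the anchor assumption of [IUCP] requires. Perturbation $c$ is *rewiring* if $(\Lambda_c,W_c)\ne0$.

### 3.2 NONSINGULAR BILINEAR MAPS

A real bilinear map $\mathcal M$ is *nonsingular* if $\mathcal M(e,\eta)=0$ forces $e=0$ or $\eta=0$. Write $a\#b$ for the least $k$ admitting a nonsingular bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^k$. If $a=2^{4i+j}\cdot(\text{odd})$ with $0\le j\le3$, put $\rho(a)=8i+2^j$. The following facts are classical (Shapiro, 2000, Ch. 12).

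- **(N1)** $\max(a,b)\le a\#b\le a+b-1$.
- **(N2)** $a\#b=a$ if and only if $b\le\rho(a)$ (Hurwitz, Radon; Adams, 1962). In particular, $n\#n=n$ exactly for $n=1,2,4,8$ (Bott–Milnor, Kervaire).
- **(N3)** If $a\#b\le k$, then $\binom kj$ is even whenever $k-a<j<b$ (Stiefel, Hopf).

### 3.3 IDENTIFIABILITY RESULTS

**Theorem 3.1** (Rank criterion). *Under Asm. 3.1, the screen certifies $\mathbf z_\iota$ if*

$$\text{for every }\eta\in\mathbb R^{d_\nu}\setminus\{0\},\text{ the map }t\mapsto B(t)^\top\eta\text{ has Jacobian rank }d_\iota\text{ at some }t\in T.\tag{R}$$

*If $B$ is rational in $t$, as it is for additive weights, then (R) is also necessary.*

*Proof.* See App. B.2. □

*Remark 1.* Take additive weights with $W=0$, and let every background program be a parent of every responsive one. The weight-richness assumption of [IUCP, Asm. 3.3(a)] is then (R) for the coordinate vectors $\eta$. Without pairs, richness is needed for every linear combination of responsive programs.

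Let $s$ be the number of sources of $G$. Let $\ell\ge s$ be the least number of vertex-disjoint directed paths covering $G$. We say that $G$ *consists of $s$ cascades* if $\ell=s$, which allows additional edges between cascades. A complete DAG has $\ell=s=1$, and an edgeless one has $\ell=s=d_\nu$.

**Theorem 3.2** (Number of perturbations). *Let $k(G)$ be the least number of rewiring perturbations in an additive screen that certifies $\mathbf z_\iota$.*

1. *We have $d_\iota\#s\le k(G)\le d_\iota\#\ell$. In particular, if $G$ consists of $s$ cascades, then*
$$k(G)=d_\iota\#s.$$
2. *If an additive screen has fewer than $d_\iota\#s$ rewiring perturbations, there is a deterministic invariant encoder into $\mathbb R^{d_\iota+1}$ that depends on $\mathbf z_\nu$. It is real-analytic in $\mathbf z$, and injective in $\mathbf z_\iota$ for each $\mathbf z_\nu$.*
3. *If the weights, means and variances of a certifying screen are rational functions of $K$ doses in total, then $K\ge d$. An additive screen attains $K=d$ whenever $\ell\le\rho(d_\iota)$.*

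*Proof.* See § 4 for the construction and App. B.3 for the proof. □

**Corollary 3.1** (Consequences of certification). *Suppose that a screen certifies $\mathbf z_\iota$.*

1. *Let $(f_\iota,f_\nu):\mathcal X\to\mathbb R^m\times\mathbb R^{d-m}$ be a diffeomorphism with $f_\iota$ invariant. Then $m\le d_\iota$. If $m=d_\iota$, then $f_\iota(\mathbf x)=h(\mathbf z_\iota)$ for a diffeomorphism $h$.*
2. *For all $L,\varepsilon>0$ there are finitely many conditions and a $\delta>0$ with the following property. If $\varphi:\mathbb R^d\to[0,1]$ is $L$-Lipschitz and its means under these conditions differ by at most $\delta$, then $\mathbb E\operatorname{Var}(\varphi(\mathbf z)\mid\mathbf z_\iota)\le\varepsilon$ for $\mathbf z\sim\mathcal N(0,I)$.*

*Proof.* See App. B.4. □

Part 1 gives block identifiability in the sense of [IUCP], without pairs and without knowing $d_\iota$. Part 2 needs its bound on the complexity of the code, as the next theorem shows. A *contrast* of densities $p_1,\dots,p_N$ is a function $\sum_uc_up_u$ with $\sum_uc_u=0$.

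**Theorem 3.3** (Finite screens). *Let $d\ge2$, and let $p_1,\dots,p_N$ be smooth positive probability densities on $\mathbb R^d$, not all equal. Assume that any linear combination of them that vanishes on a nonempty open set vanishes everywhere. The following are equivalent.*

1. *Some diffeomorphism of $\mathbb R^d$ has an invariant first coordinate.*
2. *Every nonzero contrast takes negative values outside every compact set.*
3. *For some $C^\infty$ diffeomorphism of $\mathbb R^d$, the first $d-1$ coordinates have law $\mathcal N(0,I_{d-1})$ under every $p_u$.*

*Proof.* See App. B.5. □

*Remark 2.* A finite screen from Eq. (1) has analytic latent densities and satisfies statement 1. It therefore admits an exactly invariant Gaussian block of dimension $d-1$. The screen may include all held-out double perturbations. Hence perfect reconstruction, together with perfect mixing across conditions, cannot reveal the size of the background. The remaining coordinate need not have a linear Gaussian mechanism, so this does not conflict with results that also impose that likelihood.

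## 4 APPROACH: CONSTRUCTING A MINIMAL SCREEN

Cover $G$ by $\ell$ disjoint directed paths. Put $k=d_\iota\#\ell$, and fix a nonsingular bilinear map $\mathcal M:\mathbb R^{d_\iota}\times\mathbb R^\ell\to\mathbb R^k$. For $c\in\mathbb R^\ell$, let $r_c:\mathbb R^k\to\mathbb R^{d_\iota}$ be the transpose of $\mathcal M(\cdot,c)$. Then $r_c$ is linear in $c$, and it is onto whenever $c\ne0$. Let $e_j$ be the $j$-th coordinate vector. For doses $t$ in any nonempty open subset of $\mathbb R^k$:

- the first node of path $j$ receives the background with weights $r_{e_j}(t)$;
- every path edge has weight $t_1$, and all other weights are zero;
- variances are constant, and $d_\nu$ further perturbations shift the noise means.

Condition (R) needs checking only on the unit sphere, so by compactness it survives small changes of $(\Lambda_c,W_c)$. The construction thus requires no fine tuning, and it can be adjusted to use every edge of $G$.

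## 5 WORKED EXAMPLES

**Two non-interacting programs.** Let $d_\nu=2$, $W=0$ and $t\in\mathbb R^{d_\iota}$, with tunable baselines. Let the rows of $\Lambda(t)$ be $t^\top$ and $(Mt)^\top$. Node-by-node richness holds when $M$ is invertible. Since $B(t)^\top\eta=(\eta_1I+\eta_2M)t$, the screen certifies exactly when $M$ has no real eigenvalue. This is impossible for odd $d_\iota$.

**Exact counts.** Table 1 lists $k(G)$. Its first three columns are block sizes used in [IUCP]. In the edgeless row, the lower bounds follow from (N1) and from (N3) with $k=7,15,31$. The upper bounds follow by restricting the maps given by (N2), since $\rho(8)=8$, $\rho(16)=9$ and $\rho(32)=10$.

Table 1: Least number of rewiring perturbations.

| $(d_\iota,d_\nu)$ | $(6,4)$ | $(7,4)$ | $(28,7)$ | $(8,8)$ | $(9,9)$ |
|---|---|---|---|---|---|
| One cascade | 6 | 7 | 28 | 8 | 9 |
| Edgeless $G$ | 8 | 8 | 32 | 8 | 16 |

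## 6 CONCLUSION

Distributional invariance can replace paired cells when doses vary the effect of the background on every combination of responsive programs. For additive screens on $s$ cascades, this takes exactly $d_\iota\#s$ rewiring perturbations. No finite screen suffices for unrestricted encoders.

These are population results, and Cor. 3.1(2) gives no rate. For graphs with $\ell>s$, we have only the two bounds of Thm. 3.2. Our lower bounds concern Defn. 2.2. Restricting to diffeomorphisms with known block sizes, or to a parametric likelihood, may allow smaller screens.

# Appendices

## A RELATED WORK

**Invariant blocks from unpaired data.** Yao et al. (2025) place marginal invariance in a general framework for causal representation learning. Timilsina et al. (2026) separate content from style through differential independence. Buchholz et al. (2023) and Liu et al. (2026) use finitely many environments, but require the fitted latent model to be Gaussian.

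Domain variability (Shrestha & Fu, 2025, Asm. 3.2) is, up to null sets, Defn. 2.2 for indicator functions. It cannot hold for finitely many positive densities. To see this, split latent space into half-spaces $H_\pm$ by the sign of one responsive coordinate. Lyapunov's convexity theorem gives sets $A_\pm\subset H_\pm$ carrying half the mass of $H_\pm$ in every domain. Both $A_+\cup A_-$ and $A_+\cup(H_-\setminus A_-)$ always have probability $1/2$, and they cannot both be events about $\mathbf z_\iota$. Thm. 3.1 supplies infinite screens on which the property does hold.

**Ancillary statistics.** Non-uniqueness of maximal ancillaries is classical (Basu, 1959; Lehmann & Scholz, 1992). For finite atomless families, *measurable* ancillaries come from Lyapunov's theorem and Dvoretzky et al. (1951). Thm. 3.3 decides when they can be $d-1$ coordinates of a global diffeomorphism. Its proof uses triangular maps in the manner of Knothe (1957). Producing invariant tests from differential operators, as in Apps. B.2 and B.3, is the method of Wijsman (1958).

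**Tomography and bilinear maps.** Sufficiency in Thm. 3.1 adapts the Fourier slice argument for Radon transforms (Helgason, 1999). The same principle underlies identification in random coefficient regression (Beran & Hall, 1992). Wang & Xu (2019) relate nonsingular bilinear maps to measurement counts in phase retrieval. We use known values of $a\#b$ and prove no new ones.

## B PROOFS AND TECHNICAL DETAILS

### B.1 NOTATION AND A REDUCTION

Since $g$ is a diffeomorphism, we work in latent space. In Apps. B.2–B.4 we write $v=\mathbf z_\iota$ and $y=\mathbf z_\nu$, and $\gamma$ is the density of $v$. For a test function $\alpha$, put $\check\alpha(v)=\int\alpha(\xi)e^{i\xi\cdot v}d\xi$.

*A screen certifies $\mathbf z_\iota$ if and only if every bounded Borel $\varphi(v,y)$ with $\mathbb E_u\varphi$ independent of $u$ is a.e. a function of $v$.*

For necessity, use the binary encoder with success probability $\frac12+\varepsilon\varphi$, for small $\varepsilon>0$. For sufficiency, take $\varphi=\kappa(A\mid\cdot)$ as $A$ ranges over the countably many rational boxes, which determine the kernel.

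### B.2 PROOF OF THM. 3.1

Assume (R), and let $\varphi$ be bounded with constant mean. Subtracting that constant, we may assume $\mathbb E_u\varphi=0$ for all $u$.

**Step 1 (Removing the noise).** Under $(t,\mu)$,
$$y=B(t)v+(I-W(t))^{-1}\mu+\epsilon,$$
where $\epsilon$ is a centered nondegenerate Gaussian, independent of $v$, whose law depends only on $t$. Define
$$R_t(y)=\int\varphi(v,y+B(t)v)\,\gamma(v)\,dv.$$
The convolution of the bounded function $R_t$ with the density of $\epsilon$ is real-analytic. By Asm. 3.1 it vanishes on an open set, hence everywhere. The Fourier transform of a Gaussian has no zeros, so $R_t=0$ a.e. for each $t\in T$.

**Step 2 (Localizing in frequency).** Fix $\eta_0\ne0$ and choose $t_0$ as in (R). Restrict $t$ to a $d_\iota$-dimensional affine slice through $t_0$ on which the Jacobian of $B(t)^\top\eta_0$ at $t_0$ is invertible. By the inverse function theorem,
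$$(t,\eta)\mapsto(\xi,\eta)=(-B(t)^\top\eta,\ \eta)$$
maps a neighborhood $O$ of $(t_0,\eta_0)$ diffeomorphically onto a product $U\times V$ of open balls. Let $J$ be its Jacobian determinant.

For $\alpha\in C_c^\infty(U)$ and $\zeta\in C_c^\infty(V)$, define $h\in C_c^\infty(O)$ by
$$h(t,\eta)=\alpha(-B(t)^\top\eta)\,\zeta(\eta)\,|J(t,\eta)|.$$
The function $\check h(t,y)=\int h(t,\eta)e^{i\eta\cdot y}d\eta$ is integrable in $(t,y)$. Changing variables to $(\xi,\eta)$ gives
$$\int\check h(t,y-B(t)v)\,dt=\check\alpha(v)\check\zeta(y).$$
By Step 1 and Fubini's theorem,
$$0=\iint R_t(y)\check h(t,y)\,dy\,dt=\int\check\alpha(v)\,\varphi_\zeta(v)\,\gamma(v)\,dv,\qquad \varphi_\zeta(v):=\int\varphi(v,y)\check\zeta(y)\,dy.$$
As $\alpha$ is arbitrary, $\xi\mapsto\int\varphi_\zeta(v)\gamma(v)e^{i\xi\cdot v}dv$ vanishes on $U$. This function is entire because $\varphi_\zeta$ is bounded. Hence $\varphi_\zeta=0$ a.e.

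**Step 3 (Sufficiency).** Countably many of the balls $V$ cover $\mathbb R^{d_\nu}\setminus\{0\}$. For each, take a countable set of $\zeta$ dense in $C_c^\infty(V)$ for the Schwartz topology. By Step 2, for almost every $v$ the distributional Fourier transform of $\varphi(v,\cdot)$ is supported at the origin. So $\varphi(v,\cdot)$ is a.e. a polynomial. Being bounded, it is constant.

**Step 4 (Necessity).** Let $B$ be rational, and let (R) fail at $\eta$. By the Jacobian criterion, the components of $B(t)^\top\eta$ are algebraically dependent. So $P(B(t)^\top\eta)\equiv0$ for some polynomial $P\ne0$. Take $0\ne\psi\in C_c^\infty(\mathbb R^{d_\iota})$ and put $A=\gamma^{-1}P(i\nabla)\psi$. Then
$$\int A(v)e^{i\xi\cdot v}\gamma(v)\,dv=P(\xi)\int\psi(v)e^{i\xi\cdot v}dv.$$
Thus $A$ is bounded and nonzero. The mean $\mathbb E_u[A(v)e^{i\eta\cdot y}]$ is a multiple of this integral at $\xi=B(t)^\top\eta$, so it is zero. The function $\operatorname{Re}(A(v)e^{i\eta\cdot y})$ has constant mean and depends on $y$. □

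### B.3 PROOF OF THM. 3.2

**Step 1 (Lower bound and part 2).** Let $S$ be the set of sources of $G$. Suppose that there are $k<d_\iota\#s$ rewiring perturbations. The bilinear map
$$\mathbb R^{d_\iota}\times\mathbb R^S\to\mathbb R^k,\qquad(e,\eta)\mapsto(\eta^\top\Lambda_ce)_{c\text{ rewiring}}$$
is then singular. So there are a unit vector $e$ and a nonzero $\eta$ supported on $S$ with $\eta^\top\Lambda(t)e=0$ for all $t$.

Write $v=\sigma e+v_\perp$ with $v_\perp\perp e$. The rows of $W(t)$ indexed by $S$ vanish, so
$$\eta\cdot y=\eta^\top\Lambda(t)v_\perp+\eta\cdot\mathbf n.$$
Hence $\sigma$ is independent of $(v_\perp,\eta\cdot y)$ under every condition. Let $F$ be the standard normal distribution function, and put $\theta=2\pi F(\sigma)+\eta\cdot y$. Modulo $2\pi$, the angle $\theta$ is uniform and independent of $v_\perp$. The encoder $(v_\perp,\cos\theta,\sin\theta)$ is therefore invariant. It is analytic, it is injective in $v$ for fixed $y$, and it depends on $y$.

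**Step 2 (Upper bound).** The screen of § 4 is additive and satisfies Asm. 3.1, so it suffices to verify (R). The node at depth $h\ge0$ on path $j$ has row $t_1^h\,r_{e_j}(t)^\top$ in $B(t)$. Let $\eta^{(h)}\in\mathbb R^\ell$ collect the entries of $\eta$ at depth $h$, with zeros for paths that are too short. Then
$$B(t)^\top\eta=\sum_ht_1^h\,r_{\eta^{(h)}}(t).$$
For $\eta\ne0$, take the largest $h$ with $\eta^{(h)}\ne0$, and write $r=r_{\eta^{(h)}}$. The leading homogeneous part is $t_1^hr(t)$. Where $t_1\neq0$, its Jacobian is
$$t_1^h\;r\circ\big(I+h\,t\,e_1^\top/t_1\big).$$
The matrix in parentheses has determinant $1+h$, and $r$ is onto. So some $d_\iota\times d_\iota$ minor of this Jacobian is a nonzero polynomial. It is the top-degree part of the corresponding minor for $B(t)^\top\eta$, which is therefore nonzero somewhere in any open set. This proves (R), and with Step 1 it proves part 1.

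**Step 3 (Part 3).** Suppose that all parameters are rational in $t\in\mathbb R^K$, with $K<d$. The latent density has the form
$$p_t(z)=c(t)\exp\big(Q(z,t)/\Delta(t)\big),$$
where $Q$ and $\Delta$ are polynomials of degree at most $C$ in $t$, and $\Delta\neq0$ on the screen. By induction on $|\alpha|$, the function $\Delta^{|\alpha|}\partial_z^\alpha p_t/p_t$ is a polynomial in $(z,t)$ of degree at most $C|\alpha|$ in $t$.

The $\binom{n+d}{d}$ functions $\Delta^n\partial_z^\alpha p_t/p_t$ with $|\alpha|\le n$ thus lie in a space of dimension $\binom{Cn+K}{K}$ over the field $\mathbb R(z)$. For large $n$ they are linearly dependent. Clearing denominators gives a nonzero operator $\mathcal D=\sum_\alpha c_\alpha(z)\partial_z^\alpha$ with polynomial coefficients such that $\mathcal Dp_t=0$ for all $t$.

Choose $\psi\in C_c^\infty(\mathbb R^d)$ with $\varphi=\mathcal D^*\psi\ne0$, where $\mathcal D^*$ is the formal adjoint. Then $\mathbb E_t\varphi=0$ for all $t$. A nonzero continuous function of compact support is not a.e. a function of $v$, so the screen does not certify.

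Finally, if $\ell\le\rho(d_\iota)$, then by (N2) the screen of § 4 uses $d_\iota+d_\nu$ doses. □

### B.4 PROOF OF COR. 3.1

**Part 1.** Certification and continuity give $f_\iota(g(v,y))=h(v)$ everywhere. The map $h$ is a surjective submersion, so $m\le d_\iota$. If $m=d_\iota$, each set $h^{-1}(c)$ is discrete. The level set $h^{-1}(c)\times\mathbb R^{d_\nu}$ is diffeomorphic to $\mathbb R^{d-m}$, hence connected. So $h^{-1}(c)$ is a single point, and $h$ is a diffeomorphism.

**Part 2.** Choose conditions $u_1,u_2,\dots$ whose densities are $L^1$-dense in the screen. If the claim fails, there is a counterexample $\varphi_n$ for the conditions $u_1,\dots,u_n$ and $\delta=1/n$. By the Arzelà–Ascoli theorem, a subsequence converges pointwise. Its limit has the same mean under all $u_i$, hence under all conditions, so it is a function of $v$. Bounded convergence gives $\mathbb E\operatorname{Var}(\varphi_n\mid v)\to0$ along the subsequence, a contradiction. □

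### B.5 PROOF OF THM. 3.3

Statement 3 implies statement 1. Suppose that $f_1$ is the invariant coordinate of statement 1, and that a contrast is nonnegative outside a compact set. For large $R$, it is nonnegative on $\{f_1>R\}$ and has integral zero there. It vanishes on this open set, hence everywhere. So statement 1 implies statement 2.

Now assume statement 2. We fill $\mathbb R^d$ with curves along which all densities have the same integral. The curves are built on a growing sequence of boxes, and at each stage the error is cancelled using small regions far away, which we call reservoirs.

We use two published theorems.

- **Disc theorem** (Palais, 1960; Hirsch, 1976, Ch. 8). Let $U\subset\mathbb R^d$ be open and connected, with $d\ge2$. Any two orientation-preserving smooth embeddings into $U$ of a finite disjoint union of closed $d$-discs differ by a compactly supported diffeomorphism of $U$. The same holds for closed boxes, by passing to slightly larger smooth convex neighborhoods.
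- **Greene & Shiohama (1979).** Any smooth positive probability density on $\mathbb R^m$ is carried to any other by a smooth diffeomorphism.

We may assume that the $p_u$ are linearly independent. Indeed, a discarded density is a combination of the rest with coefficients summing to one, so it inherits statement 3.

Write $p=(p_1,\dots,p_N)$, $\mathbf 1=(1,\dots,1)$ and $m=d-1$, and use coordinates $(w,y)\in\mathbb R^m\times\mathbb R$. The norm $|\cdot|$ is the $\ell^1$ norm, and the *mass* of a set is the integral of $|p|$ over it. Boxes are closed and axis-parallel. For an embedding $\Phi$, put $\Phi^*p=(p\circ\Phi)\,|\det D\Phi|$. Call $\Phi$ *balanced* on a box $Q\times J$, with *marginal* $\theta$, if
$$\int_J\Phi^*p(w,y)\,dy=\theta(w)\mathbf 1\qquad\text{for all }w\in Q.$$

**Step 1 (Reservoir points).** *Outside any compact set there are points $a_1,\dots,a_N$ such that the $p(a_i)$ form a basis and $\mathbf 1=\sum_ic_ip(a_i)$ with all $c_i>0$.*

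Let $\Omega$ be the complement of the compact set. Suppose that $\mathbf 1$ is not interior to the convex cone generated by $p(\Omega)$. Then some $\lambda\ne0$ satisfies $\lambda\cdot p\ge0$ on $\Omega$ and $\lambda\cdot\mathbf 1\le0$. The contrast $\lambda\cdot p-(\lambda\cdot\mathbf 1)p_1$ is nonnegative on $\Omega$, so it is zero by statement 2. By linear independence, $\lambda$ is a negative multiple of $e_1$. This contradicts $\lambda\cdot p\ge0$.

Hence $\mathbf 1$ is interior to the cone generated by finitely many vectors $p(a_i)$ with $a_i\in\Omega$, and this persists under small moves of the points. By hypothesis, the preimage under $p$ of a proper subspace is closed and nowhere dense. Moving the points one at a time, we can thus make any $N$ of the vectors $\mathbf 1,p(a_1),p(a_2),\dots$ independent. By Carathéodory's theorem, $\mathbf 1$ is a positive combination of at most $N$ of the $p(a_i)$. Independence forces exactly $N$. This proves the claim.

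By continuity, we can choose open convex cones $C_0\ni\mathbf 1$ and $C_i\ni p(a_i)$ in $(0,\infty)^N$ with the following property.

> **(C)** Any vectors $b_i\in C_i$, $1\le i\le N$, form a basis in which every vector of $C_0$ has positive coordinates.

**Step 2 (Exact correction).** *Let $q:Q\times J\to(0,\infty)^N$ be smooth on a box. Let $I_1,\dots,I_N\subset J$ be disjoint closed intervals with $q\in C_i$ on $Q\times I_i$. Let $\omega:Q\to C_0$ be smooth, with*
$$\int_Q|\omega|<\min_i\int_{Q\times I_i}|q|.\tag{2}$$
*Then there is an orientation-preserving smooth embedding $S$ of $Q\times J$ into itself that preserves $y$, is the identity for $y\notin\bigcup_i I_i$, and satisfies*
$$\sum_i\int_{I_i}S^*q(w,y)\,dy=\omega(w)\qquad\text{for all }w\in Q.\tag{3}$$

Rescale so that $Q=[0,1]^m$. We construct $S=S_1\circ\dots\circ S_m$, where $S_j$ changes only $w_j$. After stage $j$, Eq. (3) will hold when integrated over $w_{j+1},\dots,w_m$. After each stage we replace $q$ by its pullback, which still lies in $C_i$ on $Q\times I_i$.

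At stage $j$, treat $w_1,\dots,w_{j-1}$ as parameters and put $\sigma=w_j$. Let $\bar q(\sigma,y)$ and $\bar\omega(\sigma)$ be the integrals of $q$ and $\omega$ over $w_{j+1},\dots,w_m$. For $y\in I_i$, extend $\bar q$ to all $\sigma\in\mathbb R$, smoothly in all variables and with values in a compact convex subset of $C_i$. Choose nonzero cutoffs $\chi_i\in C_c^\infty(\operatorname{int}I_i)$ with $0\le\chi_i\le1$. For $X\in\mathbb R^N$, define
$$\sigma_i=(1-\chi_i(y))\sigma+\chi_i(y)X_i,\qquad H(X,\sigma)=\sum_i\int_{I_i}\int_0^{\sigma_i}\bar q(\tau,y)\,d\tau\,dy.$$

The $i$-th column of $D_XH$ is $\int\chi_i(y)\bar q(\sigma_i,y)\,dy$, which stays in a compact convex subset of $C_i$. By (C), $H(X,\sigma)-H(X',\sigma)$ is the image of $X-X'$ under a matrix from a compact set of invertible matrices. So $H(\cdot,\sigma)$ is an injective proper local diffeomorphism, and therefore a diffeomorphism of $\mathbb R^N$. Define $X(\sigma)$ by
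$$H(X(\sigma),\sigma)=\int_0^\sigma\bar\omega.\tag{4}$$
It is smooth in $\sigma$ and in the parameters, and $X(0)=0$. Differentiating Eq. (4) gives
$$D_XH\;\partial_\sigma X=\bar\omega-\sum_i\int_{I_i}(1-\chi_i)\,\bar q(\sigma_i,y)\,dy.$$
Here $\bar q$ is bounded, and $\bar\omega$ has compact range in $C_0$. Choose the cutoffs with $\int_{I_i}(1-\chi_i)$ so small that the right side always lies in $C_0$. Then (C) gives $\partial_\sigma X_i>0$ for every $i$.

For $j\ge2$, the previous stage shows that $X=\mathbf 1$ solves Eq. (4) at $\sigma=1$, so $X(1)=\mathbf 1$. For $j=1$, if some $X_i(1)\ge1$, then $|H(X(1),1)|\ge\int_{Q\times I_i}|q|$, contradicting Eq. (2). In both cases $X_i$ maps $[0,1]$ increasingly into $[0,1]$.

Let $S_j$ replace $w_j$ by $\sigma_i$, evaluated at $X=X(w_j)$, whenever $y\in I_i$. This is an orientation-preserving embedding. Since $\sigma_i$ does not depend on $w_{j+1},\dots,w_m$, the derivative of Eq. (4) is the required integrated form of Eq. (3). Stage $m$ completes the construction.

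**Step 3 (Enlarging a balanced box).** *Let $\Phi$ be an orientation-preserving diffeomorphism of $\mathbb R^d$, balanced on $A=Q\times J$ with marginal $\theta$. We allow $A=Q=J=\emptyset$. Let $A'=Q'\times J'$ contain $A$ in its interior. Then there are a box $A^+\supset A'$ and an orientation-preserving diffeomorphism $\Phi^+$ of $\mathbb R^d$, balanced on $A^+$ with marginal $\theta^+$, such that*
$$\Phi^+=\Phi\text{ on }A,\qquad\Phi^+(A^+)\supset\Phi(A'),\qquad\theta^+-\theta\text{ is constant on }Q.$$

Our hypotheses are preserved by pullback, so we may take $\Phi=\mathrm{id}$. Let $A^+=Q'\times J^+$, where $J^+$ extends $J'$ upward by one unit. Fix a box $D\subset\operatorname{int}Q'\setminus Q$. The open sets $U_1=\operatorname{int}A'\setminus A$ and $U_2=\mathbb R^d\setminus A'$ are connected. Take $a_i\in U_2$, $c_i$ and the cones from Step 1. These objects stay fixed as a parameter $\delta$ tends to zero. Put $\varepsilon=\delta^2$.

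*(a) Reservoirs.* Let $R_i$ be the cube of volume $c_i\delta$ centered at $a_i$. For small $\delta$, these cubes are disjoint subsets of $U_2$, with $p\in C_i$ on $R_i$. Each has mass at least a fixed multiple of $\delta$, and
$$\sum_i\int_{R_i}p=\delta\mathbf 1+o(\delta).\tag{5}$$

*(b) Approximate balance.* Choose finitely many disjoint cubes $E_l$ in $(U_1\cup U_2)\setminus\bigcup_i R_i$ that cover this set up to mass $\varepsilon$. Take them so small that each entry of $p$ varies on each cube by a factor of at most $1+\varepsilon$. Choose mutually disjoint closed intervals $J_l\subset J^+$ and $I_i\subset J^+\setminus J'$, such that $D\times J_l$ lies in the same set $U_1$ or $U_2$ as $E_l$.

Apply the disc theorem in $U_1$ and in $U_2$. It gives a diffeomorphism $\Psi$ of $\mathbb R^d$ that fixes $A$ pointwise, preserves $A'$, and maps
$$D\times J_l\to E_l,\qquad Q'\times I_i\to R_i$$
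by affine bijections. Define the smooth function $M$ and the linear map $\pi$ by
$$M(w)=\int_{J^+\setminus\bigcup_i I_i}\Psi^*p(w,y)\,dy,\qquad\pi(b)=b-b_1\mathbf 1.$$
We claim that
$$\int_{Q'}|\pi M|=o(\delta).\tag{6}$$
The box $A$ contributes a multiple of $\mathbf 1$ to $M$, which $\pi$ kills. The slabs $D\times J_l$ contribute the constant vector $\operatorname{vol}(D)^{-1}\sum_l\int_{E_l}p$ on $D$, up to an $L^1$ error $O(\varepsilon)$. Both $\int_{\mathbb R^d}p$ and $\int_Ap$ are multiples of $\mathbf 1$, so Eq. (5) gives $\pi\sum_l\int_{E_l}p=o(\delta)$. The rest of the region of integration is mapped into a set of mass at most $\varepsilon$. This proves Eq. (6).

*(c) Uniform control over $Q$.* Skip this part if $A$ is empty. Let $w_0$ be the center of $Q$. Take a smooth vector field, compactly supported in $\operatorname{int}Q'\setminus D$, that equals $w_0-w$ on $Q$. Denote its flow by $F_\tau$. Let $\lambda\ge0$ be a smooth function on $\mathbb R$ whose zero set is $J\cup\bigcup_i I_i$. Precompose $\Psi$ with
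$$(w,y)\mapsto(F_{n\lambda(y)}(w),y).$$
All properties of $\Psi$ listed in (b) persist, and so does Eq. (6). For $w\in Q$, the new pullback density is $O(e^{-mn\lambda(y)})$, uniformly in $n$. By dominated convergence, for large $n$,
$$\sup_Q|M-\theta\mathbf 1|\le\varepsilon.\tag{7}$$

*(d) Exact balance.* Fix $L>0$ such that $\tau\mathbf 1-b\in C_0$ whenever $\tau>L|b|$. Extend $\theta$ smoothly beyond $Q$, and set
$$\tau_0=(L(N+1)+2)\varepsilon+\theta-M_1,\qquad \tau_1=L\sqrt{N\|\pi M\|_2^2+\varepsilon^2}.$$
By Eq. (7), $\tau_0>L|\pi M|$ and $\tau_0=O(\varepsilon)$ on a neighborhood of $Q$. Also $\tau_1>L|\pi M|$ on $Q'$, and $\int_{Q'}\tau_1=o(\delta)$ by Eq. (6). A partition of unity gives a smooth $\tau>L|\pi M|$ on $Q'$ that equals $\tau_0$ on $Q$ and has $\int_{Q'}\tau=o(\delta)$.

Then $\omega=\tau\mathbf 1-\pi M$ takes values in $C_0$, and $\int_{Q'}|\omega|=o(\delta)$. By (a), Eq. (2) holds for $q=\Psi^*p$ on $A^+$ once $\delta$ is small. Let $S$ be given by Step 2. The integral of $(\Psi\circ S)^*p$ over $J^+$ equals
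$$M+\omega=(M_1+\tau)\mathbf 1.$$
So $\Psi\circ S$ is balanced on $A^+$ with marginal $\theta^+=M_1+\tau$, and $\theta^+-\theta$ is constant on $Q$. Since $S$ is the identity on $A'$, the map $\Psi\circ S$ fixes $A$ and its image contains $A'$. The disc theorem extends it to the required $\Phi^+$.

**Step 4 (Passing to the limit).** Start from the empty box and iterate Step 3. Given $(\Phi_n,A_n)$, choose $A'$ to contain also $[-n,n]^d$ and $\Phi_n^{-1}([-n,n]^d)$. The boxes $A_n=Q_n\times J_n$ exhaust $\mathbb R^d$, and so do their images. Since $\Phi_{n+1}=\Phi_n$ on $A_n$, the limit $\Phi$ is a smooth diffeomorphism of $\mathbb R^d$.

By monotone convergence,
$$\int_{\mathbb R}\Phi^*p(w,y)\,dy=\theta_\infty(w)\mathbf 1,\qquad\theta_\infty=\lim_n\theta_n.$$
On $Q_n$, the function $\theta_\infty$ equals $\theta_n$ plus a nonnegative constant. That constant is finite because $\int\theta_\infty=1$. Hence $\theta_\infty$ is a smooth positive probability density on $\mathbb R^m$. It is the density of the first $m$ coordinates of $\Phi^{-1}$ under every $p_u$. The Greene–Shiohama theorem carries it to $\mathcal N(0,I_m)$, which proves statement 3. □
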